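# Policy Iteration over Options: Guarantees for Improving Nearest Neighbor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic MDP with $n$ collectible rewards and one optimal option per reward, selecting the option of highest value gives the Nearest Neighbor (NN) policy. NN guarantees only a $1/n$ fraction of the optimal discounted return. We ask how much this guarantee grows after $k$ rounds of exact policy iteration, or equivalently, $k$ levels of nested rollout. We prove that the worst-case fraction is $\Theta((k+\log n)/n)$ for $1\le k\le n^{1-\epsilon}$ and every fixed $\epsilon>0$. Thus the first round gains a logarithmic factor, and later rounds add only a constant number of rewards each on average. Even $n/\log^3 n$ rounds do not guarantee a constant fraction. The hard instances are tree metrics with optimal return $\Omega(n)$. In contrast, a single rollout decision with a different base policy guarantees a fraction $\Omega(1/\sqrt n)$.

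## 1 Introduction

A common way to solve a hard task is to start from a rule of thumb and refine it. We imagine each possible next move, ask where the rule would take us from there, and choose the move with the best outcome. This gives a better rule, which can be refined in turn. In Reinforcement Learning (RL) this procedure is policy iteration (Howard, 1960). When it is carried out by simulation from the current state, it is called rollout.

We study this procedure in the hierarchical setting of Zahavy, Hasidim, Kaplan and Mansour (2020). The dynamics are deterministic, there are $n$ collectible rewards, and each reward has an option (Sutton et al., 1999) that collects it along a shortest path. Planning over these options is a Reward Discounted Traveling Salesman Problem (RD-TSP), whose optimal value we denote by OPT.

Zahavy et al. observe that generalized policy improvement (Barreto et al., 2017), applied to the options, yields the Nearest Neighbor (NN) policy. They show that NN guarantees only $\mathrm{OPT}/n$, and they improve it by randomization. Choosing the first reward at random (R-NN) guarantees $\Omega(\mathrm{OPT}\log n/n)$. Adding a depth first search (NN-RDFS) guarantees $\Omega(\mathrm{OPT}/(\sqrt n\log^2 n))$ when $\mathrm{OPT}=\Omega(n)$.

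Since NN is itself the result of one improvement step, it is natural to try another remedy: **what is guaranteed if we keep improving?**

There is reason to expect fast progress. Every reward can be reached by a single option, so information need not travel slowly along a chain of states. Moreover, a round changes the policy in all states at once. Suppose the old policy leaves a tight cluster of rewards too early. The improved policy sees that it can take one more reward and leave afterwards. It sees the same at the next step, and so it collects the whole cluster. One round can therefore gain $\Omega(n)$ rewards. We show that an instance can suppress this effect for almost $n$ rounds.

**Our results:** Let $\text{NN-PI}_k$ be the policy obtained from NN by $k$ rounds of policy iteration. It always collects $\Omega(\mathrm{OPT}\,(k+\log n)/n)$ (Theorem 1). Our main result is a matching impossibility result for $1\le k\le n^{1-\epsilon}$, which extends to $k\le n/\log^3 n$ at the cost of a factor $\log n/\log(n/k)$ (Theorem 2). It has three consequences:

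- The number of rounds needed to guarantee a constant fraction of OPT is between $n/\log^3 n$ and $n$.
- When $\mathrm{OPT}=\Omega(n)$, policy iteration needs $\Omega(\sqrt n/\log^2 n)$ rounds to match the guarantee of NN-RDFS, which performs no simulation.
- The guarantee of R-NN is tight.

On the positive side, we show that the choice of base policy matters more than the depth of planning. One rollout decision over the ascent policy of Zahavy et al. guarantees $\Omega(\mathrm{OPT}/\sqrt n)$ (Theorem 3), as much as $\sqrt n$ rounds over NN.

## 2 Problem formulation

We scale lengths so that traveling a distance $d$ discounts the future by $e^{-d}$. We write $\log$ for $\log_2$.

**Definition 1 (RD-TSP).** An instance is a metric $d$ on an initial location $o$ and $n$ unit rewards. A state $(v,R)$ consists of the agent's location $v$ and the set $R$ of uncollected rewards. Option $y\in R$ takes time $d(v,y)$, collects $y$, and leads to $(y,R\setminus\{y\})$. A tour that collects rewards at times $t_1\le\dots\le t_n$ has value $\sum_i e^{-t_i}$. OPT is the largest value of a tour from the initial state $s_0$.

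An instance with rational distances is realized by a deterministic MDP. Multiply the distances by a common denominator $H$, join each pair of locations by a corridor of that many steps, and use the discount factor $\gamma=e^{-1/H}$.

**Definition 2 (NN-PI).** Let $\pi_0$ be NN, which chooses a closest reward in $R$. Given $\pi_j$ with value function $V_j$, define in every state
$$Q_j((v,R),y)=e^{-d(v,y)}\big(1+V_j(y,R\setminus\{y\})\big),\qquad \pi_{j+1}(s)\in\arg\max_y Q_j(s,y).$$
Ties are broken arbitrarily. We write $\text{NN-PI}_k$ for both $\pi_k$ and $V_k(s_0)$.

The policy $\pi_k$ can be executed in time $n^{O(k)}$ by recursive simulation. For $k\ge1$ it is not a local policy in the sense of Zahavy et al., so their impossibility results do not apply to it.

We use the policy improvement inequality, which follows by induction on $|R|$:
$$V_{j+1}(s)\ \ge\ \max_y Q_j(s,y)\ \ge\ V_j(s). \tag{1}$$

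## 3 NN with Policy Iteration (NN-PI)

We begin with the guarantee. Step 1 of its proof is the usual comparison with lookahead. Step 2 uses the doubling argument from the analysis of R-NN by Zahavy et al.

**Theorem 1 (NN-PI Performance).** For every instance with $n$ rewards and every $1\le k<n$,
$$\frac{\text{NN-PI}_k}{\mathrm{OPT}}\ \ge\ \max\left\{\frac{k+1}{n},\ \Omega\Big(\frac{\log n}{n}\Big)\right\}.$$

**Proof.** Let $t_1\le\dots\le t_n$ be the collection times of an optimal tour.

**Step 1.** In every state, $V_0$ is at least the value of any single option. By (1) and induction, $V_k$ is at least the value of any sequence of $k+1$ options. The first $k+1$ rewards of the optimal tour are worth at least $(k+1)\mathrm{OPT}/n$.

**Step 2.** We may assume that $n$ is large. Let $s=\lfloor n^{3/4}\rfloor$ and $q=\lfloor\frac12\log n\rfloor$. If $\mathrm{OPT}\le 2se^{-t_1}$, then NN already collects $\mathrm{OPT}/(2s)$, which suffices. Otherwise the first $s$ rewards contribute at most half of OPT, so
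$$ne^{-t_s}\ge \mathrm{OPT}/2\ge e^{-t_1}.$$
Hence $t_s-t_1\le\ln n$. Among the first $s$ rewards there is therefore a run of $q$ consecutive ones of total length $\delta\le n^{-1/2}$.

Go to the first reward $y$ of this run and follow NN. Let $\ell_a$ be the distance NN travels in its first $a$ steps. Before each of its first $q-1$ steps some reward of the run is uncollected, so $\ell_{a+1}\le 2\ell_a+\delta$. Thus $\ell_{q-1}\le 2^q\delta\le1$, and by (1),
$$V_k(s_0)\ \ge\ Q_0(s_0,y)\ \ge\ qe^{-t_s-1}\ \ge\ \frac{q\,\mathrm{OPT}}{2en}. \qquad\blacksquare$$

## 4 Impossibility Results for NN-PI

**Theorem 2 (Impossibility for NN-PI).** For all sufficiently large $n$ and all $1\le k\le n/\log^3 n$, there is an instance with $n$ rewards, a rational tree metric and $\mathrm{OPT}=\Omega(n)$, such that under every tie-breaking rule
$$\frac{\text{NN-PI}_k}{\mathrm{OPT}}\ =\ O\left(\frac1n\Big(k\,\frac{\log n}{\log(n/k)}+\log n\Big)\right).$$

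Together with Theorem 1, this gives the worst-case ratio $\Theta((k+\log n)/n)$ for $1\le k\le n^{1-\epsilon}$. The value of R-NN is an average of values $Q_0(s_0,y)$, so by (1) it is at most $\text{NN-PI}_1$. The case $k=1$ therefore shows that its guarantee is tight.

The idea is as follows. The agent starts at a *home* that contains a tight cluster of at least $n/2$ rewards. To draw it away, each round must reveal a new option that is better than taking one more reward and then following the previous policy. Two distant *wings* supply these options. Policy iteration advances through a wing at a constant speed, and reveals a substantially better option every second round. One wing runs a round behind the other, so the agent alternates between them.

**Proof.** We describe the instance and then analyze it in five steps. Let
$$c=\Big\lceil\frac{4\log n}{\log(n/k)}\Big\rceil,\qquad L=\lceil\log_{3/2}(2n)\rceil,\qquad m=c(k+3)+L,$$
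$$D=\Big\lceil\tfrac12\ln\frac nm\Big\rceil,\qquad w=\lceil30e^D\rceil,\qquad T=1000mw,\qquad \eta=n^{-3}.$$
Our goal is to show that $V_k(s_0)=O(m)$. The bound on $k$ gives $m=o(n/\log^2 n)$. Hence $D\ge3$ and $T=O(\sqrt{nm})=o(n/\log n)$.

*The home.* Let $\rho=3/2$ and $\lambda=\rho^{-L}\le 1/(2n)$. The *lure* is a tree of depth $L$ rooted at $o$, with a reward at every vertex other than $o$.

- The root has $2k+2L$ children.
- A vertex of depth $1\le a<L$ has two children if $c$ divides $a$, and one child otherwise.
- Vertices of depth $a$ are at distance $\lambda(\rho^a-1)<1$ from $o$.

The home also contains *treasure* rewards, each joined to $o$ by an edge of length $\lambda$.

*The wings.* A wing has a corridor of length $1/100$ that leads from a *gate* to a *junction*. Let $\sigma=1/(100m)$. The following parts are attached to it.

- *Rooms $1,\dots,m$.* Room $i$ is a star with $w$ rewards, each at distance $h_i=i/(20mT)$ from its hub. An edge of length $\kappa=1/(4T)$ joins the hub to the point of the corridor at distance $(m-i)\sigma$ from the gate.
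- A *decoy*. This is one reward, joined to the junction by an edge of length $1$.
- One or two *fields*. A field has a hub, joined to the junction by an edge of length $2$, and $2N$ legs leaving the hub. In a *simple* field of radius $\ell$, each leg has one reward at distance $\ell$. In a *double* field, each leg has an *inner* reward at distance $5u$ and an *outer* reward at distance $14u$.

Here $N=\lceil(\ln n)/(2u)\rceil$, and $u$ is a rational number for which
$$B:=\frac{e^{-2.01}}{2\sinh 5u}\in[T,\,1.01T].$$
This implies $0.01/T\le u\le0.02/T$ and
$$B':=\frac{e^{-2.01}}{2\sinh 6u}\in[0.8T,\,0.85T].$$

The *early* wing has one field, its *main* field, which is simple of radius $5u$. The *late* wing has a double main field and a simple *side* field of radius $6u$. Their gates are joined to $o$ by edges of lengths $D$ and $D-\theta$ respectively, where $\theta=w/(3T)$. Put $\beta=e^{-D}$ and $\beta'=e^{\theta}\beta$. Then
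$$30\le\beta w\le31,\qquad n\beta'\le mw. \tag{2}$$

The wings contain $O(T\log n)=o(n)$ rewards. Since $2^{L/c}\le\sqrt{n/k}$, the lure contains at most $(2k+2L)L\sqrt{n/k}=o(n)$ rewards. We add treasure until there are $n$ rewards in all. The treasure can be collected within time $1$, so $\mathrm{OPT}\ge n/(2e)$.

We view a sequence of options as a walk in the tree. A *home state* is a state in which the agent is in the home and both wings are untouched.

### Step 1. NN performs poorly at home

**Lemma 1.** In every home state with at most $k$ collected rewards, $V_0\le 2m$.

*Proof.* Call the rewards that are already collected *old*. Let $P$ be the path from $o$ to the starting vertex. A start at a treasure reward gives the same choices as a start at $o$, and in that case we take $P=\{o\}$. We follow NN as long as $o$ has an uncollected child in the lure. A vertex counts as its own ancestor.

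Suppose NN is at a vertex $v$ of depth $a$. Let $y$ be another lure vertex, and let $z$ be their lowest common ancestor, of depth $b$. Then
$$\frac{d(v,y)}{\lambda}\ \begin{cases}=\rho^a-\rho^b&\text{if } y=z,\\ =\rho^a-\rho^b/2&\text{if $y$ is a child of } z,\\ >\rho^a&\text{otherwise.}\end{cases}$$
Rewards outside the lure are at distance at least $\lambda\rho^a$. So NN moves to an ancestor of $v$ or to a child of an ancestor. By induction, all ancestors of the current vertex that lie outside $P$ are collected.

Call a vertex *finished* if NN collected it, it is not in $P$, and it is not an ancestor of the current vertex. We claim that all children of a finished vertex $y$ are collected.

When NN chose $y$, it was not an ancestor of the current vertex. Its parent was therefore closer, and so was either collected or equal to $o$. Let $b$ be the depth of $y$, and consider the first move out of the subtree of $y$, made from a vertex of depth $a$. This move does not go to the parent of $y$, so its length, divided by $\lambda$, is at least
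$$\rho^a-\max\{\rho^{b-2},\,\rho^{b-1}/2\}\ >\ \rho^a-\rho^b/2.$$
Every child of $y$ was closer than this, which proves the claim.

Thus every child of a finished vertex is finished or old. Let $q$ be the number of depth-$L$ vertices that NN has collected. The finished vertices and their children form a forest with at most $k+q$ leaves, and hence at most $k+q$ branching vertices. An unbranched path in this forest reaches a leaf or a branching vertex within $c-1$ downward steps. So at most $2c(k+q)$ vertices are finished, and NN has collected at most $2c(k+q)+2L$ rewards. Also, at most $2k+q+2$ children of $o$ in the lure are collected.

Distinct depth-$L$ vertices are at least $2/3$ apart, so $q\le1+1.5t$ at time $t$. Therefore $o$ keeps an uncollected child in the lure until time $\ln n$. Integrating the number of collected rewards against $e^{-t}$ gives
$$V_0\ \le\ \int_0^{\ln n}\big(2c(k+1+1.5t)+2L\big)e^{-t}\,dt+\int_{\ln n}^\infty ne^{-t}\,dt\ \le\ 2m. \qquad\square$$

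### Step 2. The fields

In Steps 2–4 we fix a wing, and write $|y|$ for the distance from its gate to $y$. The fields and the rooms $1,\dots,i-1$ are *ahead* of room $i$. A state is *clean at $i$* if the agent is at a reward of room $i$, and the decoy and everything ahead of room $i$ are untouched. Nothing is assumed about the other rewards.

To *enter* a field is to collect a first reward from it. To *enter* a room is to collect a first reward from it and thereby reach a clean state. If an entry at $y$ leads to the state $s$, its *entry value* under $\pi_j$ is
$$e^{-|y|}\,(1+V_j(s)).$$
All our bounds on entry values hold for every such $s$.

**Lemma 2.**

1. Every walk from the gate has value at most $2T$.
2. Under every $\pi_j$, entry values are at most $B$ for the main field and at most $B'$ for the side field. For a simple field they are within $\eta$ of this bound.
3. Entry values of the double field are at most $0.75T$ under $\pi_0$. Under $\pi_j$ with $j\ge1$, entering it at an inner reward has entry value at least $B-\eta$.

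*Proof.* Fix a field, let $\ell$ be the distance from its hub to a closest reward, and put $I=1/(2\sinh\ell)$. An *excursion* goes from the hub into one leg and back. We claim that an excursion of duration $\Delta$ earns at most $I(1-e^{-\Delta})$, discounted to its start. If it takes no outer reward, this follows from $I(1-e^{-2\ell})=e^{-\ell}$. Otherwise it earns at most $2$, whereas $I(1-e^{-28u})>2$.

Excursions occupy disjoint time intervals. So the field contributes at most $e^{-2.01}I$ to a walk from the gate, and this quantity is $B$ or $B'$. The rooms and the decoy contribute at most $mw+1$. By (2), rewards outside the wing contribute at most $mw$. This proves part 1.

An entry value of the field is $e^{-2.01}$ times the value of a walk from its hub. By part 1, a walk from the hub that immediately leaves the field is worth at most $e^{-2}e^{0.01}\cdot 2T\le T\le I$. A walk that first leaves at time $\Delta$ is therefore worth at most $I(1-e^{-\Delta})+e^{-\Delta}I=I$. In a simple field NN takes all the legs in succession, and misses at most a fraction $e^{-10uN}\le n^{-5}$ of $I$. With (1), this proves part 2.

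Now consider the double field. From the inner reward of a fresh leg, NN moves to the outer reward, since $9u<10u$. It then moves to the inner reward of an untouched leg, and repeats. Measured from the hub, with at least $N$ untouched legs, this pattern has value within $n^{-4}$ of
$$I_0=\frac{e^{-5u}+e^{-14u}}{1-e^{-28u}}=\Big(\frac57+o(1)\Big)I.$$

Suppose the agent is at an inner reward, no outer reward is collected, and more than $N$ legs are untouched. Up to an error of $n^{-4}$, the values $e^{5u}Q_0$ of its options are as follows.

| Option | $e^{5u}Q_0$ |
|---|---|
| Inner reward of an untouched leg | $I_0$ |
| Outer reward of an untouched leg | $e^{-14u}+e^{-23u}+e^{-28u}I_0\le I_0-17u$ |
| Outer reward of the current leg | $e^{-4u}+e^{-18u}I_0\le I_0-0.2$ |
| Any other outer reward | $e^{-14u}+e^{-28u}I_0\le I_0-0.9$ |
| A reward outside the field | at most $T\le I_0-1$ |

The computations in the first two rows also apply to entries, and bound the entry values under $\pi_0$ by $0.75T$. Since $17u>2n^{-4}$, the policy $\pi_1$ chooses an inner reward. After entering at an inner reward it therefore collects $N$ inner rewards in succession, for an entry value of at least $B(1-n^{-5})$. By (1), the same bound holds for all $j\ge1$. $\square$

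### Step 3. Decisions in a room

Let $\tau=e^{-2\kappa}$ and $\mu_i=e^{-2h_i}$. For a reward $v$ of room $i$, define the increasing map
$$A_i(z)=e^{-|v|}+\mu_i z.$$
In a clean state at $i$, we multiply all values and $Q$-values by $e^{-|v|}/\mu_i$ and call the results *scores*. This factor is at most $1$. The tree distances give two rules:

- Entering a room or field ahead, with entry value $E$, has score $\tau E$.
- *Staying*, that is, taking another reward of room $i$, has score $A_i(S)$, where $S$ is the score of the resulting state.

Thus, taking $r$ more rewards and then moving ahead has score $A_i^r(\tau E)$. If the policy takes $r$ rewards of room $i$ in total, the entry value of the room is also $A_i^r(\tau E)$.

For $z\in[0.99T,1.02T]$ we have
$$0.88\le A_i(z)-z\le1,\qquad 0.49\le z-\tau z\le0.51,\qquad A_i(z)-A_{i+1}(z)\ge\frac1{20m}. \tag{3}$$
The first bound follows from $e^{-|v|}\ge0.989$ and $(1-\mu_i)z\le 2h_iz\le0.102$. The second follows from $2\kappa=1/(2T)$. For the third, passing from room $i$ to room $i+1$ increases $e^{-|v|}$ by at most $\sigma=0.01/m$, and decreases $\mu_iz$ by at least $0.09/m$.

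The next lemma rules out all other options. It needs no knowledge of the policy in states that are not clean.

**Lemma 3.**

1. A walk from the gate that reaches the decoy or leaves the wing before it reaches a field has value at most $0.3T$. Such a walk from a clean state has score at most $T/2$.
2. Suppose $E\ge T$ bounds all entry values ahead of room $i$ under $\pi_j$. In a clean state at $i$, every option other than staying or moving ahead has $Q_j$-score at most $\tau E-1$.

*Proof.* For part 1, the rooms and the decoy give at most $mw+1$. If the walk leaves the wing, the rest of it is worth at most $n\beta'\le mw$. If it visits the decoy, skipping that visit would advance the rest of the walk by $2$, so by Lemma 2 the rest is worth at most $2e^{-2}T$. For a walk from a clean state, prepend the path from the gate and divide by $\mu_i\ge0.99$.

For part 2, follow the option and then $\pi_j$, until the first reward outside rooms $i,\dots,m$. If this reward is the decoy or lies outside the wing, apply part 1. Otherwise it is an entry ahead of room $i$. Let $i+a$ be the largest index of a room visited before it, and note that $a\ge1$. The walk has collected at most $(a+1)w$ rewards and has been delayed by at least $2a\sigma$. Since $\sigma T=10w$ and $2a\sigma\le0.02$, its score is at most
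$$(a+1)w+e^{-2a\sigma}\tau E\ \le\ \tau E+2aw-18aw\ \le\ \tau E-1. \qquad\square$$

### Step 4. Policy iteration in a wing

Call the main field *room $0$*, and define
$$\Phi_0=B,\qquad \Phi_i=A_i^w(\tau\Phi_{i-1}).$$
By (3), $w/2\le\Phi_i-\Phi_{i-1}\le w$. Hence $T\le\Phi_i\le1.011T$, and (3) applies in all its uses below.

We define two patterns of behavior on clean states.

- **Rush$(f)$.** In a room $i\le f$, finish the room and then enter room $i-1$. In a room $i>f$, enter room $f$ immediately.
- **Finish$(f)$.** In every room $i$, finish the room and then enter room $\min\{i-1,f\}$.

In both patterns we require that an entry into room $0$ have entry value at least $B-\eta$ under the policy. The maps $A_i$ have slope at most $1$. So values computed from $\Phi_0=B$ are upper bounds on the true values, and exceed them by at most $\eta$.

**Lemma 4.** Let $j\ge1$ and $f<m$. If $\pi_j$ follows Rush$(f)$, then $\pi_{j+1}$ follows Finish$(f+1)$. If $\pi_j$ follows Finish$(f)$, then $\pi_{j+1}$ follows Rush$(f+1)$.

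*Proof.* Up to $\eta$, the best entry value of room $i$ under $\pi_j$ is $\Phi_i$ for $i\le f$. For $i>f$ it is
$$A_i(\tau\Phi_f)\ \text{ under Rush}(f),\qquad A_i^w(\tau\Phi_f)\ \text{ under Finish}(f). \tag{4}$$
By (3), in both cases these values increase up to $i=f+1$ and decrease afterwards. Consecutive values differ by at least $1/(20m)>\eta$, and the side field is worse than room $0$. So the best move ahead from room $i$ enters room $\min\{i-1,f+1\}$. If this is room $0$, then Lemma 2 and (1) show that the chosen entry has entry value at least $B-\eta$ under $\pi_{j+1}$.

By Lemma 3, it remains to compare this move with staying. Suppose $r$ rewards remain in room $i$, where $1\le r\le w-1$. Each comparison below has a margin greater than $\eta$.

If $i\le f+1$, moving ahead has score $\tau\Phi_{i-1}$. Staying has score at least $A_i(\tau\Phi_{i-1})$, so the agent stays.

If $i>f+1$ and $\pi_j$ follows Rush$(f)$, staying has score $A_i(\tau\Phi_f)\ge\tau\Phi_f+0.88$. Moving ahead has score $\tau A_{f+1}(\tau\Phi_f)\le\tau\Phi_f+0.51$. The agent stays.

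If $i>f+1$ and $\pi_j$ follows Finish$(f)$, staying has score
$$A_i^r(\tau\Phi_f)\ \le\ A_{f+1}^{w-1}(\tau\Phi_f)\ \le\ \Phi_{f+1}-0.88.$$
Moving ahead has score $\tau\Phi_{f+1}\ge\Phi_{f+1}-0.51$. The agent moves immediately. $\square$

We now determine how each wing starts. From any room, NN reaches an uncollected decoy before it reaches a field. By Lemma 3, in a clean state every option other than a field entry has $Q_0$-score at most $T/2$.

By Lemma 2, in the early wing $\pi_1$ therefore follows Rush$(0)$. In the late wing, $\pi_1$ immediately enters the side field from every clean state. Under $\pi_1$, the rooms and the side field of that wing have entry values at most $B'+1$, and staying has score at most $B'+1$. The main field now has best entry value at least $B-\eta$. By Lemma 3, $\pi_2$ follows Rush$(0)$ in the late wing.

Lemma 4 gives the following schedule, which continues through round $k<m$.

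| | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ | $\pi_5$ |
|---|---|---|---|---|---|
| Early wing | Rush(0) | Finish(1) | Rush(2) | Finish(3) | Rush(4) |
| Late wing | side field | Rush(0) | Finish(1) | Rush(2) | Finish(3) |

### Step 5. The agent always leaves home

For $1\le j\le k$, let
$$F_j=\begin{cases}\beta\,\Phi_{j-1}&\text{if $j$ is odd},\\ \beta'\,\Phi_{j-2}&\text{if $j$ is even}.\end{cases}$$
For even $j$, we have $F_j-F_{j-1}\ge\beta\theta T=\beta w/3$. For odd $j\ge3$, we have $\Phi_{j-1}-\Phi_{j-3}\ge w$ and $(e^\theta-1)\Phi_{j-3}\le0.35w$. In both cases (2) gives
$$F_j-F_{j-1}\ge10. \tag{5}$$

**Lemma 5.** Let $1\le j\le k$. In every home state at a location $v$ with at most $k-j$ collected rewards, $V_j\le e^{-d(o,v)}F_j$.

*Proof.* Call $e^{d(o,v)}Q_{j-1}$ the *offer* of an option in round $j$. For a room or a field, the offer is the entry value under $\pi_{j-1}$, multiplied by $\beta$ in the early wing and by $\beta'$ in the late wing. By Lemma 3, a decoy offers at most $0.3\beta'T$ and is never chosen.

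We first find the best offer in the wings.

- For $j=1$, the early main field offers at least $F_1-\eta$. Every other option in a wing offers at most $0.85\beta'T$.
- For even $j$, the best offer of the late wing comes from room $j-2$ and is at least $F_j-\eta$. For $j=2$ this was shown in Step 4. For larger $j$ it follows from (4), since $\pi_{j-1}$ follows Finish$(j-3)$ there. In the early wing $\pi_{j-1}$ follows Rush$(j-2)$, so by (3) and (4) its offers are at most $F_{j-1}+1$.
- For odd $j\ge3$, the policy $\pi_{j-1}$ follows Finish$(j-2)$ in the early wing. Its best offer comes from room $j-1$ and is at least $F_j-\eta$. In the late wing $\pi_{j-1}$ follows Rush$(j-3)$, so its offers are at most $F_{j-1}+1$.

By (5), in each case the named room has the best offer in the two wings. Call it room $f$. The policy $\pi_j$ follows Rush$(f)$ in its wing, so the entry value under $\pi_j$ is still at most $\Phi_f$. It therefore suffices to show that $\pi_j$ prefers this room to every reward $y$ of the home.

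The room has $Q_{j-1}$-value at least $e^{-d(o,v)}(F_j-\eta)$, and $d(o,v)\le1$. We use induction on $j$. For $j=1$, Lemma 1 bounds the $Q_0$-value of $y$ by $1+2m$, whereas $F_1\ge30000m$ by (2). For $j\ge2$, the induction hypothesis and the triangle inequality bound the $Q_{j-1}$-value of $y$ by
$$e^{-d(v,y)}\big(1+e^{-d(o,y)}F_{j-1}\big)\ \le\ 1+e^{-d(o,v)}F_{j-1}.$$
By (5), this is less than $e^{-d(o,v)}(F_j-\eta)$. $\square$

Apply Lemma 5 to $s_0$ with $j=k$. By (2), $V_k(s_0)\le F_k\le1.02\beta'T=O(m)$. Since $\mathrm{OPT}\ge n/(2e)$, Theorem 2 follows. $\blacksquare$

## 5 Rollout with an Ascent

The Random Ascent policy of Zahavy et al. goes to a random reward $y$ and then collects the other rewards in increasing order of distance from $y$. Let $\mathrm{RA}(y)$ be the value of this tour. Consider the policy that makes its first decision by rollout: it simulates the $n$ tours and executes the best one.

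**Theorem 3 (Ascent Rollout Performance).** For every instance with $n$ rewards,
$$\frac{\max_y\mathrm{RA}(y)}{\mathrm{OPT}}=\Omega\Big(\frac1{\sqrt n}\Big).$$

**Proof.** Let $p(y)$ be the largest power of two $p\le n$ with the following property: for every integer $1\le a\le p$, at least $a$ rewards lie within distance $a/p$ of $y$. We count $y$ itself, so $p=1$ always qualifies.

**Step 1.** Let $p=p(y)$. The ascent from $y$ reaches its $a$-th reward, for $a\le p$, within time $\sum_{b\le a}(2b-1)/p=a^2/p$. Hence
$$\mathrm{RA}(y)\ge e^{-d(o,y)}\frac{\sqrt p}{2e}.$$

**Step 2.** We claim that in any time window of length $1$, the optimal tour collects at most $4p$ rewards with $p(y)=p$. This is clear if $2p>n$.

Otherwise, each such $y$ has an integer $a\le2p$ for which fewer than $a$ rewards lie within distance $a/(2p)$ of $y$. The time interval of length $a/(2p)$ that starts when $y$ is collected thus contains fewer than $a$ collections. Repeatedly take this interval for the earliest such reward not yet covered. The intervals are disjoint and have total length at most $2$, which proves the claim.

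**Step 3.** Let $d_p$ be the least distance from $o$ to a reward with $p(y)=p$. By Step 2, these rewards contribute at most $7pe^{-d_p}$ to OPT. By Step 1, this is at most $14e\sqrt p\,\max_y\mathrm{RA}(y)$. Summing over the powers of two $p\le n$ proves the theorem. $\blacksquare$

## 6 Related work

**Local policies and the RD-TSP.** The closest work is that of Zahavy et al. (2020), from which we take the model, the base policies and the doubling argument. Their experiments also lead NN away from a cluster with rewards at geometrically growing distances. Our lure is a branching version of this idea that survives the removal of $k$ rewards. With full knowledge of the instance, specialized polynomial-time algorithms achieve a constant fraction of OPT (Blum et al., 2007; Farbstein and Levin, 2018). Theorem 2 is therefore a limitation of policy iteration rather than of the problem.

**Rollout** was developed by Tesauro and Galperin (1996) and, for combinatorial optimization, by Bertsekas et al. (1997). Yan et al. (2004) and Cazenave (2009) nested it to several levels. Bertazzi (2012) and Mastin and Jaillet (2015) proved guarantees for rollout on knapsack problems. Hansson and Wahlberg (2026) bound the loss of a rollout policy in terms of the error of its value estimate. We know of no earlier tight bound for a routing problem as a function of the nesting level.

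**Lower bounds for policy iteration** usually count the rounds until exact convergence, in an MDP whose transitions and initial policy are designed together. See Fearnley (2010) for general MDPs, and Hansen and Zwick (2010) and Zhong and Ye (2026) for deterministic ones. In our setting only a symmetric metric can be chosen. All rewards are equal, every uncollected reward is an available option, and the initial policy is NN. Policy iteration reaches an optimal policy within $n$ rounds, and we determine the quality of the intermediate policies.

## 7 Conclusions

We determined what repeated policy improvement guarantees when it starts from greedy option selection. The worst-case ratio is $\Theta((k+\log n)/n)$ for $1\le k\le n^{1-\epsilon}$, and a constant ratio requires a nearly linear number of rounds. Replacing the base policy, as in Theorem 3, gives a much better guarantee for far less simulation.

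Two questions remain. We do not know whether the factor $\log n/\log(n/k)$ in Theorem 2 is necessary when $k=n^{1-o(1)}$. Our construction also relies on each round looking one option ahead, and the guarantee of multi-step greedy improvement (Efroni et al., 2018) is open.

## References

- A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- L. Bertazzi. Minimum and worst-case performance ratios of rollout algorithms. *Journal of Optimization Theory and Applications*, 2012.
- D. Bertsekas, J. Tsitsiklis and C. Wu. Rollout algorithms for combinatorial optimization. *Journal of Heuristics*, 1997.
- A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 2007.
- T. Cazenave. Nested Monte-Carlo search. *IJCAI*, 2009.
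- Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
- B. Farbstein and A. Levin. Discounted reward TSP. *Algorithmica*, 2018.
- J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- T. D. Hansen and U. Zwick. Lower bounds for Howard's algorithm for finding minimum mean-cost cycles. *ISAAC*, 2010.
- A. Hansson and B. Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.
- R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
- A. Mastin and P. Jaillet. Average-case performance of rollout algorithms for knapsack problems. *Journal of Optimization Theory and Applications*, 2015.
- R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.
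- G. Tesauro and G. Galperin. On-line policy improvement using Monte-Carlo search. *NeurIPS*, 1996.
- X. Yan, P. Diaconis, P. Rusmevichientong and B. Van Roy. Solitaire: Man versus machine. *NeurIPS*, 2004.
- T. Zahavy, A. Hasidim, H. Kaplan and Y. Mansour. Planning in hierarchical reinforcement learning: Guarantees for using local policies. *ALT*, PMLR 117:906–934, 2020. arXiv:1902.10140.
- H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
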